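# A SHORT PROOF OF THE CHARACTERIZATION OF METRICS DEFINED BY BREGMAN DIVERGENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Chen and Rao proved that, for a smooth strictly convex function $F$ on an open interval, the square root of the averaged Bregman divergence of $F$ is a metric exactly when $F''$ is positive and log-convex. We give a short proof of both directions. The divergence is an integral of $F''(\frac{s+t}{2})$ over a square, and the triangle inequality follows by integrating one pointwise inequality. The converse uses only second differences. We also show that no smoothness need be assumed: a strictly convex function on an open interval that defines such a metric is automatically $C^2$.

**Key words.** Metrics, Bregman divergence, log-convexity, total positivity

**AMS subject classifications.** 26D10, 26A51, 94A15

Bregman divergences measure the discrepancy between data and a model. They include the squared Euclidean distance and the Kullback-Leibler divergence, and they arise as log-likelihoods of exponential families [2]. They are not metrics, but averaging and taking a square root sometimes produces one. The best known case is the square root of the Jensen-Shannon divergence [5], which comes from the convex function $x\log x$.

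Chen, Chen and Rao [4] determined when this procedure works on an interval: for smooth strictly convex $F$, the condition is $(\log F'')''\ge 0$. They prove necessity by a fourth order Taylor expansion of three square roots. For sufficiency they construct an exponential or quadratic function, with an affine term, that interpolates $F$ at four points. They then count the zeros of the difference to find its sign, and transfer the triangle inequality from the interpolant to $F$. A mollification extends sufficiency to twice differentiable $F$ with $\log F''$ convex.

Later work has used other hypotheses. Acharyya, Banerjee and Boley [1] obtain metrics of this form from conditional positive definiteness. Virosztek [9], Sra [8] and Zhang [10] use integral representations of special convex functions to treat matrices and operators. We know of no earlier proof of the general criterion other than that of [4].

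In this paper we prove the criterion by cutting one square into four rectangles. The complete proof consists of Lemma 1.2 and Theorems 2.2 and 2.3. It uses no interpolation, zero counting or mollification, and no derivative beyond the second. It covers the twice differentiable version in [4] directly. Sec. 2.3 is a supplement, not needed for the results of [4], which removes the smoothness assumption from the necessary condition.

Two of the ideas we use are classical. Writing a triangle inequality as a $2\times2$ determinant inequality is the three-point case of Schoenberg's criterion [7]; see also [8, Appendix A]. The pointwise inequality (2.3) below, and the device of integrating it over ordered intervals, belong to the theory of total positivity of order two [6]. We prove everything we need from both.

## 1. Preliminaries and notation

Throughout, $\Omega\subset\mathbf R$ is an open interval, possibly unbounded, and $F:\Omega\to\mathbf R$ is strictly convex.

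**Definition 1.1 (Averaged Bregman divergence).** *For $x,y\in\Omega$, let*
$$m_F(x,y):=\frac{F(x)+F(y)}2-F\Big(\frac{x+y}2\Big).\tag{1.1}$$

When $F$ is differentiable, this is the average of $B_F(x,\frac{x+y}2)$ and $B_F(y,\frac{x+y}2)$, where $B_F(x,z):=F(x)-F(z)-(x-z)F'(z)$ is the Bregman divergence. The function $m_F$ is symmetric, vanishes when $x=y$, and is positive otherwise by strict convexity. So $\sqrt{m_F}$ is a metric exactly when it satisfies the triangle inequality.

Suppose that $F\in C^2$. For compact intervals $I=[a,b]$ and $J=[c,d]$ in $\Omega$, put
$$Q(I,J):=\frac18\int_I\int_J F''\Big(\frac{s+t}2\Big)\,dt\,ds.\tag{1.2}$$
Then $Q(I,J)=Q(J,I)\ge0$. Carrying out the two integrations gives
$$2Q(I,J)=F\Big(\frac{a+c}2\Big)+F\Big(\frac{b+d}2\Big)-F\Big(\frac{a+d}2\Big)-F\Big(\frac{b+c}2\Big).\tag{1.3}$$
In particular, $Q(I,I)=m_F(a,b)$.

**Lemma 1.2.** *Let $F\in C^2$ be strictly convex. Then $\sqrt{m_F}$ is a metric if and only if*
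$$Q(I,J)^2\le Q(I,I)\,Q(J,J)\tag{1.4}$$
*for all $I=[a,b]$ and $J=[b,c]$ with $a<b<c$ in $\Omega$.*

*Proof.* Cutting the square $[a,c]^2$ into $I\times I$, $J\times J$, $I\times J$ and $J\times I$ gives
$$m_F(a,c)=m_F(a,b)+m_F(b,c)+2Q(I,J).\tag{1.5}$$
Thus $m_F(a,c)$ is the largest of the three divergences, and the only triangle inequality in question for these points is
$$\sqrt{m_F(a,c)}\le\sqrt{m_F(a,b)}+\sqrt{m_F(b,c)}.\tag{1.6}$$
After squaring and using (1.5), this reads $Q(I,J)\le\sqrt{m_F(a,b)\,m_F(b,c)}$, which is (1.4). □

## 2. Square root metrics

We adapt the notation of [4] for the two classes to be compared.

**Definition 2.1.** *Let $\mathbb F$ be the class of strictly convex $F$ on $\Omega$ for which $\sqrt{m_F}$ is a metric. Let $\mathbb F'$ be the class of twice differentiable $F$ on $\Omega$ for which $F''>0$ and $\log F''$ is convex.*

A convex function on an open interval is continuous, so $\mathbb F'\subset C^2$. If $F$ is four times differentiable and $F''>0$, then $F\in\mathbb F'$ means $(\log F'')''\ge0$.

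### 2.1. Necessary condition ($\mathbb F\cap C^2\subset\mathbb F'$)

As in [4], we test the triangle inequality on equally spaced points. For $h>0$ and $x\pm h\in\Omega$, write
$$D_h(x):=F(x-h)-2F(x)+F(x+h)>0.$$
If $F\in C^2$, then $D_h(x)/h^2\to F''(x)$ as $h\to0$.

**Theorem 2.2 (Necessary condition).** *If $F\in C^2$ is strictly convex and $\sqrt{m_F}$ is a metric, then $F''>0$ and $\log F''$ is convex.*

*Proof.* Take $I=[x-2h,x]$ and $J=[x,x+2h]$ in (1.4). By (1.3), the result is
$$D_h(x)^2\le D_h(x-h)\,D_h(x+h)\qquad\text{whenever }x\pm2h\in\Omega.\tag{2.1}$$

Fix $y<z$ in $\Omega$. Let $h=(z-y)/(2n)$, with the integer $n$ so large that $y-h,\,z+h\in\Omega$. By (2.1), the sequence $\log D_h(y+jh)$, $0\le j\le 2n$, is convex. Its middle term is therefore at most the average of its end terms, that is, $D_h(\frac{y+z}2)^2\le D_h(y)D_h(z)$. Dividing by $h^4$ and letting $n\to\infty$, we get
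$$F''\Big(\frac{y+z}2\Big)^2\le F''(y)\,F''(z).\tag{2.2}$$

If $F''(y)=0$ for some $y$, then varying $z$ in (2.2) shows that $F''$ vanishes on an interval, contrary to strict convexity. Hence $F''>0$. Now $\log F''$ is continuous and, by (2.2), midpoint convex. So it is convex. □

### 2.2. Sufficient condition ($\mathbb F'\subset\mathbb F$)

**Theorem 2.3 (Sufficient condition).** *If $F$ is twice differentiable, $F''>0$ and $\log F''$ is convex, then $\sqrt{m_F}$ is a metric.*

*Proof.* As noted above, $F\in C^2$. Let $I=[a,b]$ and $J=[b,c]$, and take $s,s'\in I$ and $t,t'\in J$. The points $\frac{s+t}2$ and $\frac{s'+t'}2$ lie between $p:=\frac{s+s'}2$ and $q:=\frac{t+t'}2$, and their sum is $p+q$. So they equal $\lambda p+(1-\lambda)q$ and $(1-\lambda)p+\lambda q$ for some $\lambda\in[0,1]$. Applying the convexity of $\log F''$ at these two points, adding and exponentiating, we obtain
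$$F''\Big(\frac{s+t}2\Big)F''\Big(\frac{s'+t'}2\Big)\le F''\Big(\frac{s+s'}2\Big)F''\Big(\frac{t+t'}2\Big).\tag{2.3}$$
Integrate over $(s,s',t,t')\in I\times I\times J\times J$. The left side gives $64\,Q(I,J)^2$ and the right side gives $64\,Q(I,I)\,Q(J,J)$. This is (1.4), and Lemma 1.2 applies. □

This completes the proof of the characterization [4, Theorems 2.4, 2.9 and 2.11].

**Remark 2.1 (Equality).** Let $F\in\mathbb F'$ and fix $a<b<c$. Then equality holds in (1.6) if and only if $\log F''$ is affine on $[a,c]$. Indeed, by continuity, equality in (1.6) means that (2.3) is an equality on all of $I\times I\times J\times J$. This is so when $\log F''$ is affine on $[a,c]$. Conversely, the choice $s=s'=a$, $t=t'=c$ shows that the convex function $\log F''$ meets its chord over $[a,c]$ at the midpoint, and hence coincides with it. This accounts for the special role of exponentials and quadratics in [4].

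### 2.3. Can a function in $\mathbb F$ fail to be $C^2$?

Formula (1.1) involves no derivatives, so one may ask whether $\mathbb F$ has less regular members. It does not. The triangle inequality makes the fourth differences of $F$ nonnegative, and the regularity of continuous functions with this property is classical [3]. We include a proof for our case.

**Theorem 2.4.** *Let $F$ be any strictly convex function on an open interval. Then $\sqrt{m_F}$ is a metric if and only if $F\in C^2$, $F''>0$ and $\log F''$ is convex. That is, $\mathbb F=\mathbb F'$.*

*Proof.* By Theorems 2.2 and 2.3, it remains to show that every $F\in\mathbb F$ is $C^2$. The triangle inequality for $x-2h,\ x,\ x+2h$ gives
$$D_{2h}(x)\le\Big(\sqrt{D_h(x-h)}+\sqrt{D_h(x+h)}\Big)^2\le 2D_h(x-h)+2D_h(x+h).$$
Written out, this is
$$F(x-2h)-4F(x-h)+6F(x)-4F(x+h)+F(x+2h)\ge0.\tag{2.4}$$

Fix a compact interval $K\subset\Omega$, let $K_r$ denote its closed $r$-neighborhood, and choose $\delta>0$ with $K_{3\delta}\subset\Omega$. For $0<\epsilon<\delta$, let $F_\epsilon$ be the convolution of $F$ with a smooth probability density supported in $[-\epsilon,\epsilon]$. Since $F$ is continuous, $F_\epsilon\to F$ uniformly on $K_{2\delta}$. Convolution preserves convexity and (2.4). Dividing (2.4) for $F_\epsilon$ by $h^4$ and letting $h\to0$ gives $F_\epsilon''''\ge0$. Thus $F_\epsilon''$ is nonnegative and convex on $K_{2\delta}$.

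For $x\in K_\delta$, it follows that
$$\begin{aligned}\delta^2F_\epsilon''(x)&\le\int_0^\delta(\delta-u)\big(F_\epsilon''(x-u)+F_\epsilon''(x+u)\big)\,du\\&=F_\epsilon(x-\delta)-2F_\epsilon(x)+F_\epsilon(x+\delta)\le4\max_{K_{3\delta}}|F|.\end{aligned}$$
So $0\le F_\epsilon''\le C$ on $K_\delta$, with $C$ independent of $\epsilon$. Being convex, the functions $F_\epsilon''$ are then Lipschitz on $K$ with constant $C/\delta$. By the Arzelà-Ascoli theorem, they converge uniformly on $K$ to a continuous function $g$ along some sequence $\epsilon\to0$. Integrate twice and recall that a pointwise limit of affine functions is affine. We find that, on $K$, the function $F$ differs from a second primitive of $g$ by an affine function. Since $K$ was arbitrary, $F\in C^2$. □
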